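\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{parskip}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\poly}{poly}

\newtheorem{mr}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\title{A short proof of Tang's theorem on\\ quantum-inspired recommendation systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Tang's theorem that a classical algorithm with $\ell^2$-norm sampling access to a matrix can sample from a row of its low-rank approximation in time independent of the dimensions.
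The proof uses one variance bound and one elementary inequality for matrix functions.
Its conclusion is somewhat stronger than the original: the samples are exact, they come from a fixed matrix, and the approximation guarantee holds in every row.

There are two ideas.
We make the requested row one of the rows of the sketch, which removes the need to estimate inner products.
We also draw a new sketch for every attempt at a sample, which removes the need to control the probability that a sketch is bad.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Quantum Machine Learning}

Kerenidis and Prakash \cite{KP17} gave a quantum algorithm that samples from a row of a low-rank approximation of an $m\times n$ matrix $A$ in time polylogarithmic in $m$ and $n$.
Tang \cite{Tan19} showed that a classical algorithm using the same data structure is only polynomially slower.
Her theorem began the study of dequantized machine learning.
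The purpose of this paper is to prove it with as little machinery as possible.

{\bf How the known proofs work.}
Tang starts from the sketch of Frieze, Kannan, and Vempala \cite{FKV04}: sample rows of $A$ to get $S$, then sample columns of $S$ to get $W$.
She adapts their analysis, shows that the resulting approximate singular vectors are nearly orthonormal, and converts a bound on approximation error into a bound on the distance to a thresholded matrix.
Inner product estimation and rejection sampling then produce the sample.

The simplest proof we know of, and the closest to ours, is due to Chia, Gily\'en, Li, Lin, Tang, and Wang \cite{CGLLTW22}; Le Gall \cite{LG23} gives a robust version of it.
They write the target as $Af(A^TA)$ for a Lipschitz threshold function $f$, which avoids individual singular vectors.
With $\bar f(x) = f(x)/x$, they approximate its $i$th row by
\[ (A_iS^T)\,\bar f(WW^T)\,S. \]
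This takes a perturbation bound for $f$ and another for $\bar f$.
It then takes a further sampling step to estimate $A_iS^T$, and a bound on the cancellation in the resulting combination of rows of $S$.
Finally, all of the approximations must hold together with high probability.

Other work aims at speed and uses heavier tools.
Bakshi and Tang \cite{BT24} use polynomial approximation and a stability analysis of the Clenshaw recurrence.
Chepurko et al.\ \cite{CCHLW22} use leverage scores and obtain a different kind of guarantee.

{\bf How the proof can be shortened.}
Suppose that the first row of $S$ is a multiple of $A_i$ itself.
One row hardly changes $S^TS$, so the sketch remains accurate.
Up to scaling, the vector we want is now close to the first row of
\[ Sf(S^TS) = f(SS^T)S \approx f(WW^T)S. \]
Its coefficients can be read off the first row of $f(WW^T)$, so neither $\bar f$ nor $A_iS^T$ appears.
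These coefficients form a vector of norm at most one, which is all that rejection sampling needs.

Next, suppose that we discard the sketch after every rejection.
Then the output distribution and the runtime are determined exactly by averages over the sketch.
A mean-square error bound is therefore enough, and the proof needs no tail bound or union bound.

{\bf What is borrowed.}
The sketch and its variance bound come from \cite{FKV04}; see also \cite{DKM06}.
The use of a Lipschitz threshold comes from \cite{CGLLTW22}, and the matrix inequality behind it is classical \cite{Kit85}.
The rejection step is Tang's, in essentially the form used in \cite{GLT18,ADBL20}.
Starting over after a failure is also how the quantum algorithm \cite{KP17} proceeds.
To our knowledge, the two changes above and the resulting analysis are new.
We prove every lemma that we use.

\subsection{Recommendation Systems}

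In the application, rows of $A$ are users, columns are products, and entries are observed preferences.
If the true preferences are close to low rank, then removing the small singular values of $A$ approximately recovers them.
A sample from row $i$ of the result serves as a recommendation for user $i$.
Our contribution concerns this sampling task, and Section~\ref{sec:app} explains why the rest of the application is unaffected.

\subsection{Algorithm Sketch}

\begin{theorem*}[\ref{thm:main}, informal]
Given $\ell^2$-norm sampling access to $A$, a threshold $\sigma$, and error parameters $\eps$ and $\eta$, a classical algorithm can sample exactly from row $i$ of a matrix $D$ in expected time
\[ O\left(\frac{\|A\|_F^{20}}{\sigma^{20}\eps^{10}\eta^{10}}\cdot\frac{\|A_i\|^2}{\|D_i\|^2}\right). \]
Each row $D_i$ is within $\eps\|A_i\|$ of the same row of a low-rank approximation $A_{\sigma,\eta}$ of $A$.
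\end{theorem*}

The algorithm repeats one round until it succeeds.
A round builds $S$ from row $i$ and some random rows, builds $W$ from random columns of $S$, and computes the first row $w$ of $f(WW^T)$.
It then draws one more column of $S$, scales it to a unit vector $u$, and outputs the index of that column with probability $(wu)^2$.

Theorem~\ref{thm:main} implies Theorem~1 of \cite{Tan19}.
Like that statement, it requires $D$ to be close to $A_{\sigma,\eta}$ and places no condition on the rank of $D$.
The matrix built in Tang's proof does have low rank, while ours need not.
Appendix~\ref{sec:exact} recovers this property as well, by showing that one can take the target to be $A_{\sigma,\eta}$ itself.

\subsection{Further Questions}

Our exponents are far from the best known \cite{BT24}.
Also, because every sketch is discarded, we do not produce a description of $D$ that can be reused across users, as Tang's algorithm does.
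It would be interesting to address either point without lengthening the proof.

\section{Definitions}

Our notation follows \cite{Tan19}.
The $i$th row of a matrix $M$ is $M_i$ and its $j$th column is $M^{(j)}$.
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_2$ for the spectral norm.
For symmetric $X$, the matrix $f(X)$ is obtained by applying $f$ to the eigenvalues.
Substituting the singular value decomposition of any matrix $S$ shows that
\begin{equation}\label{eq:commute}
  Sf(S^TS) = f(SS^T)S.
\end{equation}

\subsection{Low-Rank Approximations}

Fix $A\in\R^{m\times n}$, $\sigma\in(0,\|A\|_F]$, and $\eta\in(0,1]$, and put $K := \|A\|_F^2/\sigma^2$.
Let $\Pi_\tau$ project onto the right singular vectors of $A$ with singular value at least $\tau$.
The symbol $A_{\sigma,\eta}$ stands for any matrix $AP$ with $P$ symmetric and
$\Pi_{\sigma(1+\eta)}\preceq P\preceq\Pi_{\sigma(1-\eta)}$.

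We work with one such matrix.
Let $f$ be $0$ on $(-\infty,\sigma^2]$, be $1$ on $[(1+\eta)^2\sigma^2,\infty)$, and interpolate linearly in between.
This function is $L$-Lipschitz for $L := 1/(2\eta\sigma^2)$.
Since $\Pi_{\sigma(1+\eta)}\preceq f(A^TA)\preceq\Pi_\sigma$, the matrix
\[ B := Af(A^TA) \]
is an $A_{\sigma,\eta}$, and its rank is at most $K$.

\subsection{Sampling}

A nonzero vector $x\in\R^n$ defines the distribution $\DD_x(j) := x_j^2/\|x\|^2$ on $[n]$.
The total variation distance between two distributions is $\|P-Q\|_{TV} := \frac12\sum_j|P(j)-Q(j)|$.

\section{Data Structure}\label{sec:ds}

Let $\tilde A\in\R^m$ be the vector of row norms of $A$.
The input model is that of \cite[Proposition~3.2]{Tan19}, in which one query can
\begin{itemize}
  \item return an entry $A_{ij}$, a row norm $\|A_i\|$, or $\|A\|_F$; or
  \item return a sample from $\DD_{\tilde A}$, or from $\DD_{A_i}$ for a given nonzero row.
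\end{itemize}
We charge unit time for a query.
Implementing queries with the binary trees of \cite{KP17} multiplies all runtimes by $O(\log mn)$.
As in \cite{Tan19}, real arithmetic has unit cost, and diagonalizing a symmetric $q\times q$ matrix costs $O(q^3)$.

\section{Main Algorithm}

The result to be proved is the following.

\begin{theorem*}[Tang {\cite[Theorem~1]{Tan19}}]
Let $A$ be accessible as in Section~\ref{sec:ds}.
Given $i$, $\sigma$, $\eta$, and a small enough $\eps>0$, a classical algorithm can sample from a distribution within total variation distance $\eps$ of $\DD_{D_i}$, for a matrix $D$ with $\|D-A_{\sigma,\eta}\|_F\le\eps\|A\|_F$ for some $A_{\sigma,\eta}$.
It uses $\poly(\|A\|_F/\sigma,\,1/\eps,\,1/\eta,\,\|A_i\|/\|D_i\|)$ queries and time.
\end{theorem*}

We prove two standard lemmas, use them to analyze a single round, and then deduce the theorem.
Dividing $A$ and $\sigma$ by $\|A\|_F$, we assume in all algorithms and proofs that $\|A\|_F=1$.
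Thus $L=K/(2\eta)$.

\subsection{Two Standard Lemmas}

The first lemma is the usual variance bound for sampled matrix products \cite{FKV04,DKM06}, except that the first sample may be arbitrary.

\begin{lemma}\label{lem:variance}
Let $v_1,\ldots,v_N$ be independent random unit vectors.
Suppose that $\E[v_sv_s^T]=G$ for all $s\ge2$, where $\|G\|_F\le1$.
Then
\[ \E\Big\|\frac1N\sum_{s=1}^N v_sv_s^T-G\Big\|_F^2\le\frac4N. \]
\end{lemma}
\begin{proof}
The matrices $Z_s := v_sv_s^T-G$ are independent and have $\|Z_s\|_F\le2$.
Of any two of them, at least one has mean zero.
So the cross terms vanish, and $\E\|\sum_sZ_s\|_F^2=\sum_s\E\|Z_s\|_F^2\le4N$.
\end{proof}

The second says that $f$ is still $L$-Lipschitz when applied to matrices; see \cite{Kit85}.

\begin{lemma}\label{lem:lipschitz}
Symmetric matrices $X,Y$ of the same size satisfy $\|f(X)-f(Y)\|_F\le L\|X-Y\|_F$.
\end{lemma}
\begin{proof}
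Take orthonormal eigenbases, with $Xu_s=\lambda_su_s$ and $Yv_t=\mu_tv_t$.
Then
\[ |u_s^T(f(X)-f(Y))v_t| = |f(\lambda_s)-f(\mu_t)|\,|u_s^Tv_t|
   \le L|\lambda_s-\mu_t|\,|u_s^Tv_t| = L|u_s^T(X-Y)v_t|. \]
Square this and sum over $s$ and $t$.
\end{proof}

\subsection{Approximating a Row}

Algorithm~\ref{alg:main} is the entire procedure.
The matrix $S$ is never written down; only its sampled columns are read.

\begin{algorithm}[ht]
\caption{Sampling from a row of a low-rank approximation}\label{alg:main}
\KwIn{$A$ with $\|A\|_F=1$, an index $i$ with $A_i\neq0$, and parameters $\sigma,\eta,\eps$}
\KwOut{An index $j\in[n]$}
Set $q=\lceil(2K/(\eta\eps))^2\rceil$\;
Set $i_1=i$, and draw $i_2,\ldots,i_q$ independently from $\DD_{\tilde A}$\;
Let $S\in\R^{q\times n}$ have rows $S_s=A_{i_s}/(\sqrt q\,\|A_{i_s}\|)$\;
Draw $j_1,\ldots,j_{q^2}$ and $j$ independently, each by picking $s\in[q]$ uniformly and then sampling from $\DD_{A_{i_s}}$\;
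Let $W\in\R^{q\times q^2}$ have columns $W^{(t)}=S^{(j_t)}/(q\,\|S^{(j_t)}\|)$\;
Compute the first row $w$ of $f(WW^T)$\;
With probability $(wS^{(j)})^2/\|S^{(j)}\|^2$, output $j$; otherwise go back to line 2\;
\end{algorithm}

We call lines 2--7 a {\em round}.
The probability in line 7 is at most one, since $\|w\|\le\|f(WW^T)\|_2\le1$.
Note also that $\|S\|_F=1$, and that line 4 draws from the distribution
\[ \FF(j) := \frac1q\sum_{s=1}^q\frac{A_{i_sj}^2}{\|A_{i_s}\|^2}=\|S^{(j)}\|^2. \]
Define the row vectors
\[ a := \frac{A_i}{\|A_i\|}=\sqrt q\,S_1,\qquad
   b := \frac{B_i}{\|A_i\|}=af(A^TA),\qquad
   y := \sqrt q\,wS. \]
Here $b$ is the target, and $y$ is the random approximation to it formed in one round.

\begin{proposition}\label{prop:row}
$\E\|y-b\|^2\le\eps^2$.
\end{proposition}
\begin{proof}
The matrix $S^TS$ is an average of $q$ outer products of unit vectors.
All but the first have mean $A^TA$, because row $k$ is drawn with probability $\|A_k\|^2$ and then contributes $A_k^TA_k/\|A_k\|^2$.
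In the same way, given $S$, the matrix $WW^T$ is an average of $q^2$ outer products of unit vectors, each with mean $SS^T$.
Both $A^TA$ and $SS^T$ have Frobenius norm at most one, so Lemma~\ref{lem:variance} gives
\[ \E\|S^TS-A^TA\|_F^2\le\frac4q,\qquad \E\|WW^T-SS^T\|_F^2\le\frac4{q^2}. \]
By \eqref{eq:commute}, $af(S^TS)=\sqrt q\,[f(SS^T)]_1S$.
Hence
\[ y-b=\sqrt q\,\big[f(WW^T)-f(SS^T)\big]_1S+a\big(f(S^TS)-f(A^TA)\big). \]
Since $\|S\|_2\le1$ and $\|a\|=1$, Lemma~\ref{lem:lipschitz} yields
\[ \E\|y-b\|^2\le2L^2\Big(q\cdot\frac4{q^2}+\frac4q\Big)=\frac{16L^2}{q}\le\eps^2. \qedhere \]
\end{proof}

\subsection{Proof of Theorem 1}

\begin{mr}\label{thm:main}
Let $A$ be accessible as in Section~\ref{sec:ds}, and let $\sigma\in(0,\|A\|_F]$ and $\eta,\eps\in(0,1]$.
There is a matrix $D$, depending only on $A,\sigma,\eta,\eps$, such that
\[ \|D_i-B_i\|\le\eps\|A_i\|\ \text{ for all } i,\qquad\text{and hence}\qquad\|D-B\|_F\le\eps\|A\|_F. \]
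For every $i$ with $D_i\ne0$, the output distribution of Algorithm~\ref{alg:main} is exactly $\DD_{D_i}$, and its expected query and time complexity is
\[ O\left(\Big(\frac{K}{\eta\eps}\Big)^{10}\frac{\|A_i\|^2}{\|D_i\|^2}\right). \]
\end{mr}

Since $B$ is an $A_{\sigma,\eta}$, this implies Tang's theorem.
That statement also presupposes $D_i\ne0$, and its rejection sampling step also runs in expected time.
A worst-case version follows the proof.

\begin{proof}
If $A_i=0$, set $D_i := 0=B_i$.
Otherwise set $D_i := \|A_i\|\,d$, where
\[ d_j := \pm\sqrt{\E[y_j^2]}, \]
with the minus sign exactly when $b_j<0$.

{\bf Correctness:}
By Cauchy--Schwarz, $d_jb_j\ge\E[y_j]\,b_j$, and so
\[ (d_j-b_j)^2=\E[y_j^2]-2d_jb_j+b_j^2\le\E[(y_j-b_j)^2]. \]
Summing over $j$ and applying Proposition~\ref{prop:row} gives
\begin{equation}\label{eq:rms}
  \|d-b\|^2\le\E\|y-b\|^2\le\eps^2,
\end{equation}
which is the claimed bound on $\|D_i-B_i\|$.

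Given $S$ and $W$, a round outputs $j$ with probability $(wS^{(j)})^2=y_j^2/q$, because $\FF(j)$ cancels the denominator in line 7.
(If $S^{(j)}=0$, then $j$ is never drawn and $y_j=0$.)
Averaging over $S$ and $W$, a round outputs $j$ with probability $d_j^2/q$.
The rounds are independent and identically distributed, so the first output has distribution $\DD_d=\DD_{D_i}$.

{\bf Runtime:}
A round succeeds with probability $\|d\|^2/q$, so the expected number of rounds is $q\|A_i\|^2/\|D_i\|^2$.
Each makes $O(q^3)$ queries and takes $O(q^4)$ time, dominated by forming $WW^T$.
The total is $O(q^5\|A_i\|^2/\|D_i\|^2)$.
\end{proof}

We end with two variants, neither of which is needed for the theorem.
\begin{itemize}
\item {\em Worst-case time.}
Stop after $\lceil q\eps^{-2}\ln(1/\eps)\rceil$ rounds, and output $1$ if none has succeeded.
If $\|d\|\ge\eps$, this changes the output distribution by at most $\eps$ in total variation.
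If $\|d\|<\eps$, then $\|b\|\le2\eps$.
In that case, redefine $d$ to be a vector of norm $\eps$ for which $\DD_d$ is the output distribution, so that $\|d-b\|\le3\eps$.
After rescaling $\eps$, this proves Tang's theorem for all nonzero rows of $A$ in worst-case time $\poly(K,1/\eta,1/\eps)$.

\item {\em A smaller sketch.}
If only the Frobenius norm guarantee is wanted, $W$ needs just $q$ columns, each scaled to norm $1/\sqrt q$.
To see this, let
\[ \Delta := \big(f(WW^T)-f(SS^T)\big)S+S\big(f(S^TS)-f(A^TA)\big), \]
so that $y-b=\sqrt q\,\Delta_1$.
Multiply the first inequality of \eqref{eq:rms} by $\|A_i\|^2$ and sum over $i$.
This gives $\|D-B\|_F^2\le q\E\|\Delta_1\|^2$, where now $i_1$ is also drawn from $\DD_{\tilde A}$.
The rows of $\Delta$ are then identically distributed, so the right side equals $\E\|\Delta\|_F^2$.
By the two lemmas, this is at most $16L^2/q\le\eps^2$.

A round now takes $O(q^3)$ time, so the factor $(K/(\eta\eps))^{10}$ improves to $(K/(\eta\eps))^8$.
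This is at most the corresponding factor $K^{12}/(\eps^{12}\eta^6)$ in \cite{Tan19} throughout the range $\eps^2\le\eta$ considered there.
\end{itemize}

\section{Application to Recommendations}\label{sec:app}

Tang's guarantee on recommendation quality \cite[Theorem~2]{Tan19} uses the sampling algorithm through three facts: one matrix $D$ serves all users, it satisfies $\|D-A_{\sigma,\eta}\|_F\le\eps\|A\|_F$, and its rows can be sampled in the stated time.
Theorem~\ref{thm:main} supplies all three, so her deduction applies to Algorithm~\ref{alg:main}.

Exact sampling also shortens one step.
Let $T\in\{0,1\}^{m\times n}$ be the true preference matrix.
The probability of recommending to user $i$ a product $j$ with $T_{ij}=0$ is
\[ \sum_{j:\,T_{ij}=0}\frac{D_{ij}^2}{\|D_i\|^2}\le\frac{\|T_i-D_i\|^2}{\|D_i\|^2}. \]
This is the kind of bound used for the quantum algorithm in \cite{KP17}, and there is no sampling error to add to it.

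\appendix
\section{Variant for an Exactly Low-Rank Target}\label{sec:exact}

Because Theorem~\ref{thm:main} controls every row, it also lets us sample from $B$ itself.
The only obstacle is that $\|B_i\|$ is unknown, and we handle it by increasing the accuracy in stages.

\begin{mr}\label{thm:exact}
Tang's theorem holds with $D=B$, a fixed $A_{\sigma,\eta}$ of rank at most $K$.
Specifically, if $B_i\ne0$ and $\eps\in(0,1]$, one can sample from a distribution within total variation distance $\eps$ of $\DD_{B_i}$ with expected query and time complexity
\[ O\left(\Big(\frac K{\eta\eps}\Big)^{10}\frac{\|A_i\|^{22}}{\|B_i\|^{22}}\right). \]
\end{mr}
\begin{proof}
In stage $k=1,2,\ldots$, run Algorithm~\ref{alg:main} with error parameter $\eps_k := 4^{-k}\eps/2$ for at most $4^kq$ rounds.
Stop at the first output.
Here and below, $q$ and $d$ take their values for the stage under discussion, so $\|d-b\|\le\eps_k$.

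{\bf Correctness:}
Stage $k$ produces the output with probability at most $\min\{1,4^k\|d\|^2\}\le2^k\|d\|$.
Given that it does, the output has distribution $\DD_d$.
For the unit vectors $u=d/\|d\|$ and $v=b/\|b\|$, Cauchy--Schwarz and the triangle inequality give, as in \cite[Lemma~4.1]{Tan19},
\[ \|\DD_d-\DD_b\|_{TV}=\frac12\sum_j|u_j-v_j|\,|u_j+v_j|\le\|u-v\|
   \le\frac{\|d-b\|+\big|\|b\|-\|d\|\big|}{\|d\|}\le\frac{2\eps_k}{\|d\|}. \]
The procedure halts with probability one, by the runtime bound below.
Its output distribution is therefore a mixture of those of the stages, and is within $\sum_{k\ge1}2^{k+1}\eps_k=\eps$ of $\DD_b=\DD_{B_i}$.

{\bf Runtime:}
Stage $k$ costs $O(4^kq^5)=O(2^{22k}(K/(\eta\eps))^{10})$.
Let $k_0 := \lceil\log_2(2/\|b\|)\rceil$, which is at least $1$ since $\|b\|\le1$.
For $k\ge k_0$ we have $\eps_k\le2^{-k_0}\le\|b\|/2$, and so $\|d\|\ge2^{-k_0}$.
Stage $k+1$ is then reached with probability at most $\exp(-4^k\|d\|^2)\le\exp(-4^{k-k_0})$.
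Since $\sum_{t\ge0}2^{22t}\exp(-4^t)$ converges, the expected total cost is $O(2^{22k_0}(K/(\eta\eps))^{10})$.
Finally, $2^{k_0}\le4/\|b\|=4\|A_i\|/\|B_i\|$.
\end{proof}

\end{document}
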